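\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\title{Bi-SIS Epidemics on Undirected Graphs - Partial Convexity and the Guaranteed Effect of Weakening a Virus}
\author{Claude}
\date{Autonomous unpublished manuscript}

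\begin{document}
\maketitle

\begin{abstract}
We study the mean-field model of two competing \textit{Susceptible-Infected-Susceptible} (SIS) viruses with node-independent rates on connected, undirected graphs. Weakening a virus is known to lower its prevalence, and we ask by how much. Suppose that the system is at a coexistence equilibrium and the reproduction number of one virus is reduced from $R$ to $R'>1$. We prove that its long run prevalence is multiplied by at most $\max\{R'/R,\,(1-1/R')/(1-1/R)\}$, and that this factor is optimal over all graphs and competitors. The proof rests on a result about the prevalence as a function of the inverse effective infection rate, with the competitor absent or held fixed. This function need not be convex. However, the convexity inequality at three points in the ratio $a:b:c$, where $0\le a<b<c$, holds on every graph if and only if $c\ge a+b$.
\end{abstract}

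\section{Introduction}\label{sec:intro}

Epidemic models on graphs describe diseases, opinions and products that spread through contacts. In the \textit{Susceptible-Infected-Susceptible} (SIS) model \cite{LY,VOK}, a virus with \textit{effective infection rate} $\tau$ persists exactly when its reproduction number $R=\tau\lambda(\mA)$ exceeds one, where $\lambda(\mA)$ is the spectral radius of the graph. In the \textit{bi-SIS} model, two such viruses compete for the same nodes. On a common graph the stronger one wins \cite{Prakash}, while on different graphs they may settle at a \textit{coexistence equilibrium} (CE) \cite{SS,DME,YAL}.

The quantitative study of CE was begun by Doshi, Hu and Eun \cite{DHE}. They showed that weakening a virus lowers its infection probabilities, and they bounded the \textit{prevalence}, that is, the average infection probability, in terms of spectral radii. Their monotonicity results give the direction of the change but do not bound its size. An intervention that stops short of eradication could then, for all we know, achieve almost nothing on an unfavorable graph. This leads to our question: \textit{what fraction of its infections is a virus certain to lose when its rate is cut, on any graph and against any competitor?}

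Convexity suggests an answer. As recalled in \cite{DHE}, the bound $1-1/R$ on the single-virus prevalence was linked in \cite{VM} to convexity in $1/\tau$. If the prevalence were always convex in $1/\tau$, then regular graphs, where it is linear above the threshold, would be the least responsive. The convexity theorem of \cite{VO} does not settle this, since it concerns one node as a function of its own curing rate, and the dependence on the rates of other nodes can be concave. The bound $1-1/R$ was proved without convexity in \cite{DHE}. Recent works give an eigenvector-weighted version for structured populations \cite{MCG} and a time-dependent version \cite{PV}. All of these bounds compare a network with a homogeneous population. They do not compare two endemic states of the same network, and we know of no earlier sharp, graph-independent bound on the ratio of two such prevalences.

In this paper we determine which three-point convexity inequalities hold on all undirected graphs. For a single virus, the inequality at inverse rates in the ratio $a:b:c$, where $0\le a<b<c$, always holds if $c\ge a+b$, and it fails on an explicit graph otherwise. The positive part remains true when a competitor is held fixed, and the prevalence bounds of \cite{DHE} correspond to the extreme case $a=0$. Combining it with the monotonicity of the bi-SIS system, we answer the question above with the optimal constant. For example, if $R\le2$, then a cut of $20\%$ in the rate always removes at least $20\%$ of the infections of that virus. No larger figure can be guaranteed as long as the new reproduction number exceeds one.

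Section \ref{sec:primer} describes the model and the known facts that we use. Section \ref{sec:results} states our results, whose proofs are in the Appendix. Section \ref{sec:numerical} gives numerical examples, and Section \ref{sec:conclusion} concludes.

\section{Bi-SIS Epidemic Model - A Primer}\label{sec:primer}

\subsection{Basic Notations}
Vectors and matrices are bold, and $\ones$ and $\0$ are the vectors of ones and zeros. Entries are written $x_i$, $[\mA\vx]_i$ or $A_{ij}$. The relations $\vx\le\vy$ and $\vx\ll\vy$ stand for weak and strict inequality in every entry. The spectral radius is $\lambda(\cdot)$. Throughout, a \textit{graph} is finite, simple, undirected and connected, with node set $\cN$ of size $N\ge2$ and degrees $d_i$.

\subsection{The Bi-SIS Model}
Virus 1 and Virus 2 spread on graphs $\cG_1$ and $\cG_2$ with the same nodes and with adjacency matrices $\mA$ and $\mB$. Their infection probabilities satisfy $\vx,\vy\ge\0$, $\vx+\vy\le\ones$ and
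\begin{equation}\label{eq:bisis}
\begin{split}
\dot\vx&=\beta_1\diag(\ones-\vx-\vy)\mA\vx-\delta_1\vx,\\
\dot\vy&=\beta_2\diag(\ones-\vx-\vy)\mB\vy-\delta_2\vy .
\end{split}
\end{equation}
All four rates are positive, and $\tau_1\triangleq\beta_1/\delta_1$, $\tau_2\triangleq\beta_2/\delta_2$. A CE is an equilibrium $(\hat\vx,\hat\vy)\gg(\0,\0)$. Let $\vx^*$ and $\vy^*$ be the long run states of each virus on its own. If
\begin{equation}\label{eq:coex}
\begin{split}
\tau_1\lambda(\diag(\ones-\vy^*)\mA)&>1,\\
\tau_2\lambda(\diag(\ones-\vx^*)\mB)&>1,
\end{split}
\end{equation}
then the set of CE is nonempty and attracts every state in which both viruses are present \cite[Theorem 4.3]{DME}.

System \eqref{eq:bisis} is cooperative for the order in which a larger state has larger $\vx$ and smaller $\vy$ \cite[Proposition 3.1]{DME}. We use the following property of cooperative systems \cite[Chapter 3]{Smith}.
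\begin{itemize}
\item[(M)] If the vector field at the initial point is nonnegative (nonpositive) in the order, then the trajectory is nondecreasing (nonincreasing). If bounded, it converges to an equilibrium.
\end{itemize}

\subsection{The Prevalence Curve}
Fix $\0\ll\vm\le\ones$ and write $\theta=1/\tau_1$. If Virus 2 is held fixed at $\ones-\vm$, then after a change of time scale Virus 1 follows
\begin{equation}\label{eq:frozen}
\dot\vx=\diag(\vm-\vx)\mA\vx-\theta\vx,\qquad \0\le\vx\le\vm.
\end{equation}
In the variables $x_i/m_i$ this is the cooperative model of \cite{LY}, with threshold $\lambda_\vm\triangleq\lambda(\diag(\vm)\mA)\le\lambda(\mA)$. Hence all nonzero trajectories converge to one equilibrium $\vx^\vm(\theta)$. It satisfies $\0\ll\vx^\vm(\theta)\ll\vm$ if $0<\theta<\lambda_\vm$, and it is $\0$ if $\theta\ge\lambda_\vm$. We put $\vx^\vm(0)\triangleq\vm$ and define the \textit{prevalence curve}
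\[
f_\vm(\theta)\triangleq\ones^T\vx^\vm(\theta)/N .
\]
The single-virus curve is $f\triangleq f_\ones$. On a $d$-regular graph, $f(\theta)=1-\theta/d$ for $\theta\le d$.

For $\theta>0$ and nonzero $\vw$ with $\0\le\vw\le\vm$, property (M) gives the comparison rule
\begin{equation}\label{eq:compare}
\theta\vw\le\diag(\vm-\vw)\mA\vw
\ \Longrightarrow\ \vw\le\vx^\vm(\theta),
\end{equation}
which is trivial for $\vw=\0$. In particular, $\vx^\vm(\theta)$ is nonincreasing in $\theta$. It is also continuous for $\theta>0$, because its one-sided limits are equilibria, and they are positive if $\theta<\lambda_\vm$.

\section{Quantitative Analysis of the Response to Infection Rates}\label{sec:results}

We begin with a single virus, or a virus whose competitor is held fixed. Convexity of $f_\vm$ would mean that
\begin{equation}\label{eq:chord}
(c-a)f_\vm(b)\le(c-b)f_\vm(a)+(b-a)f_\vm(c)
\end{equation}
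for all $0\le a<b<c$. Our first result establishes \eqref{eq:chord} whenever $a,b,c$ are not the sides of a nondegenerate triangle.

\begin{theorem}\label{thm:three}
For every graph, every $\0\ll\vm\le\ones$ and all $0\le a<b<c$,
\begin{equation}\label{eq:three}
f_\vm(b)-f_\vm(c)\le\frac{\max\{c-b,\,a\}}{b-a}\big(f_\vm(a)-f_\vm(b)\big).
\end{equation}
In particular, \eqref{eq:chord} holds if $c\ge a+b$. \qed
\end{theorem}

The proof does not differentiate the equilibrium equations. We follow the ratios of the three equilibria along a stationary random walk, which reduces \eqref{eq:chord} to an inequality for two scalar recursions with a common input. We then construct a storage function for these recursions, in the sense of dissipative systems \cite{Willems}. The case $a=0$ already gives a monotonicity law.

\begin{corollary}\label{cor:healthy}
For a single virus on any graph, $\tau(1-f(1/\tau))$ is nondecreasing in $\tau>0$. For $\tau\ge\tau'>0$,
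\begin{equation}\label{eq:healthy}
1-\frac{1}{\tau N}\sum_{i\in\cN}\frac1{d_i}\le f(1/\tau)\le1-\frac{\tau'}{\tau}\big(1-f(1/\tau')\big).
\end{equation}
\end{corollary}

Thus doubling the infection rate can at most halve the healthy fraction of the network. At $\tau'=1/\lambda(\mA)$, the upper bound in \eqref{eq:healthy} is the bound $1-1/(\tau\lambda(\mA))$ of \cite[Proposition 1]{DHE}. An observation of the prevalence at any larger $\tau'\le\tau$ gives a bound that is at least as good and needs no knowledge of the graph.

To show that Theorem \ref{thm:three} is optimal, we define a graph $\cH_n$ for $n\ge2$. Its \textit{core} consists of $n$ disjoint cliques with $n^5$ nodes each. There are $n^3$ \textit{hubs}, each adjacent to the whole core, and each hub has $n^9$ \textit{leaves} of its own.

\begin{proposition}\label{prop:hubs}
Fix $R>1$. The single-virus equilibrium on $\cH_n$ with reproduction number $R$ satisfies $\ones^T\vx^*=(R+o(1))\,n^7$ as $n\to\infty$. \qed
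\end{proposition}

The core determines the threshold, and above it the hubs are almost always infected. Nearly all infections are then at the leaves, whose infection probabilities are small and proportional to the rate. The rescaled prevalence therefore tends to $0$ for $R\le1$ and to $R$ for $R>1$.

\begin{corollary}\label{cor:iff}
Let $0\le a<b<c$. The single-virus curve of every graph satisfies \eqref{eq:chord} at every triple $(\rho a,\rho b,\rho c)$, $\rho>0$, if and only if $c\ge a+b$. Moreover, for each ratio $a:b:c$, the constant in \eqref{eq:three} is the smallest that is valid for all graphs and all such triples. \qed
\end{corollary}

We now turn to the bi-SIS system. At a CE we have $\hat\vx=\vx^\vm(1/\tau_1)$ with $\vm=\ones-\hat\vy$. Theorem \ref{thm:three} at the triple $(0,1/\tau_1,\lambda(\mA))$ then gives
\[
\ones^T\hat\vx\le(\tau_1\lambda(\mA)-1)\,\ones^T(\ones-\hat\vx-\hat\vy).
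\]
Adding the same inequality for Virus 2 recovers, in non-strict form, the bound on the total prevalence in \cite[Proposition 2]{DHE}.

When the competitor is free to react, convexity can fail at every ratio with $a>0$. Indeed, let both viruses use the same $d$-regular graph, with $0<a<b<1/\tau_2<c<d$. The stronger virus wins \cite{Prakash,DME}, so at $1/\tau_1=a,b,c$ the prevalence of Virus 1 is $1-a/d$, $1-b/d$ and $0$, contrary to \eqref{eq:chord}. However, the reaction of the competitor only adds to the losses of a weakened virus. This allows us to answer our question.

\begin{theorem}\label{thm:cut}
Let $(\hat\vx,\hat\vy)$ be a CE of \eqref{eq:bisis} on any two graphs. Change the rates of Virus 1 so that $\tau_1$ becomes $\tau_1'<\tau_1$, and put $R=\tau_1\lambda(\mA)$, $R'=\tau_1'\lambda(\mA)$. The trajectory from $(\hat\vx,\hat\vy)$ converges to an equilibrium $(\hat\vx',\hat\vy')$. If $R'\le1$, then $\hat\vx'=\0$. Otherwise,
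\begin{equation}\label{eq:cut}
\frac{\ones^T\hat\vx'}{\ones^T\hat\vx}\le\Gamma(R,R')\triangleq\max\left\{\frac{R'}{R},\ \frac{1-1/R'}{1-1/R}\right\}.
\end{equation}
The same holds if $R$ and $R'$ are defined with $\lambda(\diag(\ones-\hat\vy)\mA)$ in place of $\lambda(\mA)$. \qed
\end{theorem}

The second term in \eqref{eq:cut} is the response of a single virus on a regular graph, and the first is its limiting response on $\cH_n$. The first term attains the maximum exactly when $1/R+1/R'\ge1$, and so whenever $R\le2$. In all cases, cutting $\tau_1$ by a fraction $\epsilon$ removes at least a fraction $\epsilon\min\{1,1/(R-1)\}$ of the infections of Virus 1. For competing products, this is a loss of market share that is certain, whatever platform the rival uses. No such guarantee holds node by node: for a single virus on $\cH_n$, the infection probability of a hub tends to one for every $R>1$.

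One might expect a better constant when the competitor is required to be present. The next result rules this out.

\begin{proposition}\label{prop:embed}
Let $\cG_0$ be a graph with spectral radius $\lambda_0$ and single-virus curve $f_0$. Let $\mathcal{R}\subset(1,\infty)$ be finite and let $\epsilon>0$. There are graphs $\cG_1,\cG_2$ and a rate $\tau_2$ such that, for each $R\in\mathcal{R}$ and $\tau_1=R/\lambda(\mA)$, condition \eqref{eq:coex} holds and every CE satisfies $|\ones^T\hat\vx/N-f_0(\lambda_0/R)|<\epsilon$. \qed
\end{proposition}

\begin{corollary}\label{cor:sharp}
For all $R>R'>1$, the constant $\Gamma(R,R')$ in \eqref{eq:cut} is the smallest possible, even among systems that satisfy \eqref{eq:coex} both before and after the change. \qed
\end{corollary}

\section{Numerical Examples}\label{sec:numerical}

The values in this section come from our formulas and involve no simulation. Table \ref{tab:cut} lists the fraction of infections that can remain after a $20\%$ cut in $\tau_1$. For $R<2.25$, a prediction based on a regular graph overstates the guaranteed benefit.

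\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}
\caption{Fraction of Infections Remaining When $R'=0.8R$}
\label{tab:cut}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$R$ & $1.5$ & $2$ & $2.25$ & $5$\\
\hline
Single virus, regular graph & $0.5$ & $0.75$ & $0.8$ & $0.9375$\\
\hline
Worst case $\Gamma(R,R')$ & $0.8$ & $0.8$ & $0.8$ & $0.9375$\\
\hline
\end{tabular}
\end{table}

For a specific non-convex curve, take $\cH_{100}$, whose spectral radius satisfies $\lambda\le1.2\cdot10^{10}$. We use the estimate \eqref{eq:mass} of the Appendix. At $\theta=3\lambda/4$ we have $w_0>0.099$, and the total infection is at least $0.916\,n^{12}/\theta$. At $\theta=\lambda/2$ it is at most $1.007\,n^{12}/\theta$. Hence $f(3\lambda/4)>0.6f(\lambda/2)$, while convexity and $f(\lambda)=0$ would allow a factor of at most $0.5$. This graph is very large, and we have not tried to minimize its size.

\section{Conclusion}\label{sec:conclusion}

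We have found the ratios at which the single-virus prevalence satisfies the convexity inequality on all undirected graphs, and deduced the optimal guarantee for weakening one of two coexisting viruses. Our counterexamples to convexity have degrees of very different orders. It remains open how much the guarantee improves under a bound on the degrees, and which inequalities link four or more points of the prevalence curve.

\begin{thebibliography}{99}
\bibitem{LY} A. Lajmanovich and J. A. Yorke, ``A deterministic model for gonorrhea in a nonhomogeneous population,'' \emph{Math. Biosci.}, vol. 28, pp. 221--236, 1976.
\bibitem{VOK} P. Van Mieghem, J. Omic, and R. Kooij, ``Virus spread in networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 17, no. 1, pp. 1--14, 2009.
\bibitem{Prakash} B. A. Prakash, A. Beutel, R. Rosenfeld, and C. Faloutsos, ``Winner takes all: Competing viruses or ideas on fair-play networks,'' in \emph{Proc. WWW}, 2012.
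\bibitem{SS} F. D. Sahneh and C. Scoglio, ``Competitive epidemic spreading over arbitrary multilayer networks,'' \emph{Phys. Rev. E}, vol. 89, 062817, 2014.
\bibitem{DME} V. Doshi, S. Mallick, and D. Y. Eun, ``Competing epidemics on graphs - global convergence and coexistence,'' in \emph{Proc. IEEE INFOCOM}, 2021, arXiv:2104.10872.
\bibitem{YAL} M. Ye, B. D. O. Anderson, and J. Liu, ``Convergence and equilibria analysis of a networked bivirus epidemic model,'' \emph{SIAM J. Control Optim.}, vol. 60, no. 2, 2022.
\bibitem{DHE} V. Doshi, J. Hu, and D. Y. Eun, ``Bi-SIS epidemics on graphs - quantitative analysis of coexistence equilibria,'' arXiv:2209.07304, 2022.
\bibitem{VM} P. Van Mieghem, ``The viral conductance of a network,'' \emph{Comput. Commun.}, vol. 35, no. 12, 2012.
\bibitem{VO} P. Van Mieghem and J. Omic, ``In-homogeneous virus spread in networks,'' arXiv:1306.2588, 2013.
\bibitem{MCG} S. Madec, N. Cinardi, and E. Gjini, ``Multi-strain SIS dynamics with coinfection under host population structure,'' arXiv:2602.00193, 2026.
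\bibitem{PV} R. Persoons and P. Van Mieghem, ``The NIMFA conjecture - a proof for humans,'' arXiv:2612.34343, 2026 (an exposition of a proof from an anonymous manuscript).
\bibitem{Smith} H. L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.
\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol. 45, pp. 321--351, 1972.
\end{thebibliography}

\appendices
\section{Proofs of Results}

We first treat the scalar recursions behind Theorem \ref{thm:three}. Fix $0\le\kappa<1<\gamma$ with $\gamma\ge1+\kappa$, and let
\[
\Omega\triangleq\{(u,v):\ u\ge0,\ 0\le v<1/(\gamma-1)\}.
\]
For $k\in\{\kappa,\gamma\}$ and $r>0$, define
\[
z_k(\ell)\triangleq1+(1-k)\ell,\qquad
T_k(r,\ell)\triangleq\frac{r(1+\ell)}{z_k(\ell)+kr}.
\]
On $\Omega$, both $z_\kappa(u)$ and $z_\gamma(v)$ are positive. Direct substitution gives
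\begin{align}
z_k(T_k(r,\ell))&=G_k(r,z_k(\ell)),\quad G_k(r,z)\triangleq\frac{(1+r)z}{z+kr},\label{eq:G}\\
T_k(r,\ell)-r&=\frac{kr}{z_k(\ell)+kr}\,(\ell-r).\label{eq:avg}
\end{align}
By \eqref{eq:G}, the map $(U,V)\mapsto(T_\kappa(r,U),T_\gamma(r,V))$ sends $\Omega$ into itself. Both coordinates of the image are positive.

\begin{lemma}\label{lem:storage}
There is a function $\Phi:\Omega\to[0,\infty)$ such that, for all $r>0$ and $(U,V)\in\Omega$, the numbers $u=T_\kappa(r,U)$ and $v=T_\gamma(r,V)$ satisfy
\[
r(u-v)\ge\Phi(u,v)-\Phi(U,V).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:storage}]
We use the decomposition
\begin{equation}\label{eq:split}
r(u-v)=v(u-v)+(u-v)^2-(u-r)(u-v).
\end{equation}

\textit{Step 1: the last term.} We claim that
\begin{equation}\label{eq:cross}
(u-r)(u-v)\le(U-V)^2 .
\end{equation}
If $\kappa=0$, then $u=r$, so assume $\kappa>0$. Put $\xi=z_\kappa(U)\ge1$ and $W=\kappa V$. The assumption $\gamma\ge1+\kappa$ gives
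\[
W<1,\qquad z_\gamma(V)\le1-W,\qquad \kappa/\gamma\le1/2 .
\]
By \eqref{eq:avg}, $u-r=p(U-r)$ and $v-r=q(V-r)$, where $p=\kappa r/(\xi+\kappa r)$ and $q=\gamma r/(z_\gamma(V)+\gamma r)$ lie in $(0,1)$. With $\omega=1/p-1/q$, it follows that
\begin{equation}\label{eq:UV}
U-V=\omega(u-r)+(u-v)/q,
\end{equation}
and
\begin{equation}\label{eq:omega}
\kappa r\omega=\xi-\frac{\kappa}{\gamma}z_\gamma(V)\ge\xi-\frac{1-W}{2}\ge\frac{\xi(1+W)}{2}.
\end{equation}
We only need to consider the cases in which $u-r$ and $u-v$ are both positive or both negative.

Suppose that both are positive. If $r\ge V$, then $u-r\le U-r\le U-V$, and $u-v\le U-V$ by \eqref{eq:UV}, so \eqref{eq:cross} holds. If $r<V$, then $\kappa r<1$, so $\omega\ge1/2$ by \eqref{eq:omega}. Then \eqref{eq:UV} gives $(U-V)^2\ge4\omega(u-r)(u-v)$, and \eqref{eq:cross} holds again.

Suppose that both are negative. Put $\mu=(r-u)/r\in(0,1)$ and $D=\kappa(V-U)\le W$. From \eqref{eq:UV}, \eqref{eq:omega} and $q<1$,
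\[
0<\kappa(v-u)\le D-\mu\xi(1+W)/2 .
\]
Since $\xi(1+W)/2\ge W\ge D$, this implies
\begin{equation}\label{eq:mu}
\kappa(v-u)\le D(1-\mu),\qquad \mu\le\mu\xi<\frac{2D}{1+W}.
\end{equation}
Also, $\mu=\kappa(r-U)/(\xi+\kappa r)$ by \eqref{eq:avg}, which rearranges to $\kappa r(1-\mu)=W-D+\mu\xi$. Using this and \eqref{eq:mu}, we get
\begin{align*}
\kappa^2(r-u)(v-u)&\le D\mu\,\kappa r(1-\mu)=D\mu(W-D+\mu\xi)\\
&\le D^2\,\frac{2(1+W)(W-D)+4D}{(1+W)^2}\\
&\le D^2\,\frac{4W}{(1+W)^2}\le D^2 .
\end{align*}
Dividing by $\kappa^2$ proves \eqref{eq:cross}.

\textit{Step 2: the first term.} Let $\psi_k(\ell)=(1+\ell)/z_k(\ell)$, whose derivative is $k/z_k(\ell)^2\ge0$. The function
\[
\Lambda(u,v)\triangleq\log\psi_\gamma(v)-\log\psi_\kappa(u)
\]
on $\Omega$ is therefore nonincreasing in $u$. For $T=T_k(r,\ell)$, equation \eqref{eq:G} gives $T/z_k(T)=\psi_k(\ell)\,r/(1+r)$, that is,
\[
\frac{\psi_k(T)}{\psi_k(\ell)}=\frac{r}{1+r}\cdot\frac{1+T}{T}.
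\]
The factor $r/(1+r)$ is the same for both values of $k$, so
\[
\Delta\triangleq\Lambda(u,v)-\Lambda(U,V)=\log\frac{u}{1+u}-\log\frac{v}{1+v}.
\]
Thus $\Delta$ has the sign of $u-v$. Since $\log(u/(1+u))$ is concave with derivative $1/(u(1+u))$, we also have
\begin{equation}\label{eq:tangent}
v(u-v)\ge v^2(1+v)\Delta .
\end{equation}

The map $s\mapsto\Lambda(s,s)=\log(z_\kappa(s)/z_\gamma(s))$ is an increasing bijection from $[0,1/(\gamma-1))$ to $[0,\infty)$. Define $C$ by $C(\Lambda(s,s))=s^2(1+s)$, and $C=0$ on $(-\infty,0)$. Then $C$ is continuous and nondecreasing, so $F(t)\triangleq\int_{-\infty}^tC$ is convex and nonnegative.

If $u\ge v$, then $\Delta\ge0$ and $\Lambda(u,v)\le\Lambda(v,v)$, so that $C(\Lambda(u,v))\le v^2(1+v)$. If $u\le v$, these three inequalities are reversed. In both cases, \eqref{eq:tangent} and the convexity of $F$ give
\begin{equation}\label{eq:first}
\begin{split}
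v(u-v)&\ge C(\Lambda(u,v))\,\Delta\\
&\ge F(\Lambda(u,v))-F(\Lambda(U,V)).
\end{split}
\end{equation}
By \eqref{eq:split}, \eqref{eq:cross} and \eqref{eq:first}, the function $\Phi(u,v)=F(\Lambda(u,v))+(u-v)^2$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
For $c\ge a+b$, inequalities \eqref{eq:chord} and \eqref{eq:three} are the same. For $c<a+b$, inequality \eqref{eq:three} follows from the one for $(a,b,a+b)$, because $f_\vm(c)\ge f_\vm(a+b)$. It is therefore enough to prove \eqref{eq:chord} for $c\ge a+b$. We may assume $b<\lambda_\vm$, since otherwise $f_\vm(b)=0$. The numbers $\kappa=a/b$ and $\gamma=c/b$ satisfy the assumptions made before Lemma \ref{lem:storage}.

\textit{Step 1: normalization.} Write $\vx=\vx^\vm(b)$ and $r_i=(m_i-x_i)/x_i>0$. The equilibrium equation reads $[\mA\vx]_i=b/r_i$. As in the usual ground state transform, let
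\[
P_{ij}=\frac{A_{ij}x_j}{[\mA\vx]_i},\qquad
\pi_i=\frac{x_i[\mA\vx]_i}{\vx^T\mA\vx}.
\]
The matrix $\mP$ is stochastic, and $\pi_iP_{ij}=\pi_jP_{ji}$ because $\mA$ is symmetric. Note that $\pi_ir_i=bx_i/(\vx^T\mA\vx)$.

Let $\vw^\kappa=\vx^\vm(a)\ge\vx$. If $c<\lambda_\vm$, let $\vw^\gamma=\vx^\vm(c)$. If $c\ge\lambda_\vm$, let $\vw^\gamma=\epsilon\vphi$, where $\vphi\gg\0$ is a Perron vector of $\diag(\vm)\mA$ and $\epsilon>0$ is small. In both cases $\0\ll\vw^\gamma\le\vx$, and
\begin{equation}\label{eq:super}
kb\,\vw^k\ge\diag(\vm-\vw^k)\mA\vw^k,\qquad k\in\{\kappa,\gamma\}.
\end{equation}
Put $\zeta_i^k=w_i^k/x_i$. Since $[\mA\vw^k]_i=(b/r_i)[\mP\vzeta^k]_i$ and $m_i=(1+r_i)x_i$, inequality \eqref{eq:super} is equivalent to
\begin{equation}\label{eq:zeta}
\zeta_i^k\ge G_k\big(r_i,[\mP\vzeta^k]_i\big),\qquad i\in\cN.
\end{equation}
Define $u_i$ and $v_i$ by $z_\kappa(u_i)=\zeta_i^\kappa$ and $z_\gamma(v_i)=\zeta_i^\gamma$. As $\zeta_i^\kappa\ge1\ge\zeta_i^\gamma>0$, we have $(u_i,v_i)\in\Omega$. Moreover,
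\begin{multline*}
(c-b)w_i^\kappa+(b-a)w_i^\gamma-(c-a)x_i\\
=b(\gamma-1)(1-\kappa)\,x_i(u_i-v_i).
\end{multline*}
Summing over $i$, and letting $\epsilon\to0$ when $c\ge\lambda_\vm$, we see that \eqref{eq:chord} will follow from
\begin{equation}\label{eq:goal}
S\triangleq\sum_{i\in\cN}\pi_ir_i(u_i-v_i)\ge0 .
\end{equation}

\textit{Step 2: a random walk.} Let $I_0,I_1,\dots$ be the Markov chain with transition matrix $\mP$ and initial law $\pi$. Set $(U_0,V_0)=(u_{I_0},v_{I_0})$ and
\[
U_n=T_\kappa(r_{I_n},U_{n-1}),\qquad V_n=T_\gamma(r_{I_n},V_{n-1}).
\]
Write $Z_n^\kappa=z_\kappa(U_n)$ and $Z_n^\gamma=z_\gamma(V_n)$, so that $Z_n^k=G_k(r_{I_n},Z_{n-1}^k)$ by \eqref{eq:G}. We claim that
\begin{equation}\label{eq:jensen}
\E[Z_n^k\mid I_n=i]\le\zeta_i^k\qquad\text{for all }n,\ i,\ k.
\end{equation}
This is an equality for $n=0$. Given $I_{n-1}$, the variable $Z_{n-1}^k$ is independent of $I_n$. By reversibility, $\Pr(I_{n-1}=j\mid I_n=i)=P_{ij}$. The claim for $n-1$ therefore gives
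\[
\E[Z_{n-1}^k\mid I_n=i]\le[\mP\vzeta^k]_i .
\]
The function $G_k(r,\cdot)$ is concave and nondecreasing on $(0,\infty)$. Jensen's inequality and \eqref{eq:zeta} now give \eqref{eq:jensen} for $n$.

The affine function $z_\kappa$ is increasing and $z_\gamma$ is decreasing. Hence \eqref{eq:jensen} says that $\E[U_n\mid I_n=i]\le u_i$ and $\E[V_n\mid I_n=i]\ge v_i$. Since $I_n$ has law $\pi$, Lemma \ref{lem:storage} yields, for every $n\ge1$,
\begin{align*}
S&\ge\E[r_{I_n}(U_n-V_n)]\\
&\ge\E[\Phi(U_n,V_n)]-\E[\Phi(U_{n-1},V_{n-1})].
\end{align*}
All these expectations are finite sums. Adding the inequalities for $n=1,\dots,M$ and using $\Phi\ge0$ gives $MS\ge-\E[\Phi(U_0,V_0)]$. Letting $M\to\infty$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:healthy}]
With $a=0$ and $f(0)=1$, inequality \eqref{eq:chord} becomes $(1-f(c))/c\le(1-f(b))/b$. This is the stated monotonicity, and it gives the upper bound in \eqref{eq:healthy}. For $\theta<1$, rule \eqref{eq:compare} shows that $\vx=\vx^\ones(\theta)\ge(1-\theta)\ones$. Therefore $(1-x_i)/\theta=1/(\theta+[\mA\vx]_i)\to1/d_i$ as $\theta\to0$. The limit of $\tau(1-f(1/\tau))$ as $\tau\to\infty$ is thus $N^{-1}\sum_i1/d_i$, which gives the lower bound.
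\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hubs}]
The adjacency matrix $\mA$ of $\cH_n$ is the sum of the matrices of the cliques, of the core-hub edges and of the hub-leaf edges. Their spectral norms are $n^5-1$, $n^{9/2}$ and $n^{9/2}$. Hence
\[
n^5-1\le\lambda(\mA)\le n^5-1+2n^{9/2}.
\]
Let $0<\theta<n^5-1$ and $\vx^*=\vx^\ones(\theta)$. Apply \eqref{eq:compare} to the vector that equals $w_0\triangleq1-\theta/(n^5-1)$ on the core and zero elsewhere. This gives $x_i^*\ge w_0$ on the core. Since $x_i^*=[\mA\vx^*]_i/(\theta+[\mA\vx^*]_i)$, every hub has
\[
x_i^*\ge h\triangleq\frac{n^6w_0}{\theta+n^6w_0},
\]
and every leaf has $h/(\theta+1)\le x_i^*\le1/\theta$. There are $n^{12}$ leaves and $n^6+n^3$ other nodes, so
\begin{equation}\label{eq:mass}
\frac{n^{12}h}{\theta+1}\le\ones^T\vx^*\le\frac{n^{12}}{\theta}+n^6+n^3 .
\end{equation}
For $\theta=\lambda(\mA)/R$ we have $\theta/n^5\to1/R$, $w_0\to1-1/R>0$ and $h\to1$. Both bounds in \eqref{eq:mass} are then $(R+o(1))n^7$.
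\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If $c\ge a+b$, then \eqref{eq:chord} holds by Theorem \ref{thm:three}. A $d$-regular graph with $\rho c\le d$ gives equality in \eqref{eq:three}, with both sides positive. If $c<a+b$, then $a>0$. Take $\cH_n$ and $\rho=\lambda(\mA)/c$. Then $f(\rho c)=0$, and Proposition \ref{prop:hubs} with $R=c/a$ and $R=c/b$ gives
\[
\frac{f(\rho b)-f(\rho c)}{f(\rho a)-f(\rho b)}\longrightarrow\frac{c/b}{c/a-c/b}=\frac{a}{b-a}.
\]
The limit is the constant in \eqref{eq:three}. It exceeds $(c-b)/(b-a)$, so \eqref{eq:chord} fails for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cut}]
At $(\hat\vx,\hat\vy)$, the new vector field has $\dot\vy=\0$, and $\dot\vx$ is a positive multiple of $(\tau_1'/\tau_1-1)\hat\vx\ll\0$. By (M), the trajectory converges to an equilibrium with $\hat\vx'\le\hat\vx$ and $\hat\vy'\ge\hat\vy$.

Put $\vm=\ones-\hat\vy\gg\0$, $a=1/\tau_1$ and $b=1/\tau_1'$. Then $\hat\vx=\vx^\vm(a)$. Also, $\hat\vx'\le\vm$ and
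\[
b\hat\vx'=\diag(\ones-\hat\vy'-\hat\vx')\mA\hat\vx'\le\diag(\vm-\hat\vx')\mA\hat\vx',
\]
so $\hat\vx'\le\vx^\vm(b)$ by \eqref{eq:compare}.

Let $c$ be $\lambda(\mA)$ or $\lambda_\vm$, according to the definition chosen for $R$ and $R'$. Then $R=c/a$, $R'=c/b$ and $c\ge\lambda_\vm$. If $R'\le1$, then $\vx^\vm(b)=\0$ and so $\hat\vx'=\0$. Otherwise $a<b<c$ and $f_\vm(c)=0$. With $K=\max\{c-b,a\}$, Theorem \ref{thm:three} gives
\[
\frac{\ones^T\hat\vx'}{\ones^T\hat\vx}\le\frac{f_\vm(b)}{f_\vm(a)}\le\frac{K}{K+b-a}=\max\left\{\frac ab,\frac{c-b}{c-a}\right\},
\]
and the right-hand side is $\Gamma(R,R')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
Let $\vx^0(\theta)$ be the single-virus equilibrium on $\cG_0$. Choose $K$ such that $K(1-x_j^0(\lambda_0/R))>1$ for all nodes $j$ and all $R\in\mathcal{R}$. For a large integer $L$, form $\cG_1$ by replacing each node of $\cG_0$ with $L^2$ copies and each edge with a complete bipartite graph. Then $\cG_1$ is connected and $\lambda(\mA)=L^2\lambda_0$. Let $\cG_2$ be the union of a path through all nodes and a clique on a set $Q$ of $L+1$ nodes. Put $\tau_2=K/L$.

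Fix $R\in\mathcal{R}$ and let $\theta=\lambda_0/R$, so that $1/\tau_1=L^2\theta$. The vector $\vx^*$ equals $x_j^0(\theta)$ on each copy of $j$. Restricting $\diag(\ones-\vx^*)\mB$ to $Q$, we obtain the second inequality in \eqref{eq:coex} from the choice of $K$.

Nodes outside $Q$ have degree at most two in $\cG_2$. At these nodes, $y_i^*$ and the value $\hat y_i$ at any CE are at most $\eta\triangleq2K/L$. Select $L^2-L-1$ copies of each node of $\cG_0$ outside $Q$, and call the set of selected nodes $\cN'$. Put
\[
\sigma_L=(1-\eta)(L^2-L-1)/L^2,
\]
which tends to one. Restricting to $\cN'$ gives $\tau_1\lambda(\diag(\ones-\vy^*)\mA)\ge R\sigma_L>1$ for large $L$. Hence \eqref{eq:coex} holds.

Now let $(\hat\vx,\hat\vy)$ be any CE and put $\vm=\ones-\hat\vy$. Rule \eqref{eq:compare}, applied with $\ones$ in place of $\vm$, gives $\hat\vx\le\vx^*$. Define $\vw$ to be $(1-\eta)x_j^0(\theta/\sigma_L)$ on the selected copies of $j$, and zero outside $\cN'$. Since $m_i\ge1-\eta$ on $\cN'$, we have $\vw\le\vm$, and the equilibrium equation on $\cG_0$ gives
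\[
\diag(\vm-\vw)\mA\vw\ge L^2\theta\,\vw .
\]
By \eqref{eq:compare}, $\vw\le\vx^\vm(L^2\theta)=\hat\vx$. Averaging $\vw\le\hat\vx\le\vx^*$ over the nodes yields
\[
\sigma_Lf_0(\theta/\sigma_L)\le\ones^T\hat\vx/N\le f_0(\theta).
\]
As $f_0$ is continuous and $\mathcal{R}$ is finite, every sufficiently large $L$ has the required property.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The ratio $f_0(\lambda_0/R')/f_0(\lambda_0/R)$ equals $(1-1/R')/(1-1/R)$ when $\cG_0$ is regular. It tends to $R'/R$ for $\cG_0=\cH_n$, by Proposition \ref{prop:hubs}. We can therefore fix a graph $\cG_0$ for which it is as close to $\Gamma(R,R')$ as we wish. Apply Proposition \ref{prop:embed} with $\mathcal{R}=\{R,R'\}$. Condition \eqref{eq:coex} holds at both rates, so a CE exists before the change, and the limit $(\hat\vx',\hat\vy')$ in Theorem \ref{thm:cut} is again a CE. As $\epsilon\to0$, the ratio $\ones^T\hat\vx'/\ones^T\hat\vx$ tends to $f_0(\lambda_0/R')/f_0(\lambda_0/R)$.
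\end{proof}

\end{document}
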